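# The Exact Power of the Hybrid Model under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid model of differential privacy (DP), a fraction $c$ of the users trusts a curator and the rest randomize their own data. We determine how much this model can gain, over all statistical tasks, against the better of the curator-only and local-only benchmarks. We assume pure $\epsilon$-DP, i.i.d. data on finite domains of any size, fixed $c$ and $\epsilon$, and vanishing failure probability. The largest possible gain in population size is then exactly $1+\frac{1-c}{c}\cdot\frac{C(\epsilon)}{\epsilon}$, for an explicit capacity $C(\epsilon)$. As $\epsilon\to0$, we have $C(\epsilon)\sim\epsilon^2/8$ if each local user sends one message and $C(\epsilon)\sim\epsilon^2/4$ under unrestricted interaction. The proof finds the exact capacity of fully interactive local privacy. It then shows that a purely private curator can replace the local users whenever its total privacy budget exceeds their total capacity by a constant factor greater than one.

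## 1 Introduction

Differential privacy [Dwork et al., 2006] is usually provided under one of two trust assumptions. In the trusted curator model (TCM), users hand over their data and only the published result is randomized. In the local model (LM), everything a user sends must already be private. The LM asks for less trust but needs more users, sometimes exponentially more [Kasiviswanathan et al., 2011, Duchi et al., 2018]. The hybrid model of [Avent et al., 2017] lets each user choose, so that a fraction $c$ opts in to the curator and the others remain local.

[Dubey and Korolova, 2018] asked how much this combination gains and how the gain depends on $c$. Their benchmarks either treat everyone as a local user or keep only the opt-in users. For a scalar mean, their estimator beats the better benchmark by a factor of up to about 2, and they suggested that other tasks and interactive mechanisms could gain more. [Beimel et al., 2020] constructed tasks that neither group can solve alone, some of which require interaction. These works study particular tasks and leave the largest possible gain undetermined.

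We determine it for pure DP. Suppose local users receive $\epsilon$-DP and opt-in users receive $\epsilon_0$-DP. We measure gain as the factor by which a benchmark must enlarge the population in order to solve a task that the hybrid model solves. Solving means having vanishing failure probability on i.i.d. data as the population grows, with $c,\epsilon,\epsilon_0$ fixed. Over all tasks on finite domains, and without limits on computation, the supremum of the gain is

$$R_{\max}=1+\frac{1-c}{c}\cdot\frac{C(\epsilon)}{\epsilon_0}.$$

The constant $C$ depends on whether each local user sends one message or interacts freely. With $\psi(x)=e^x-1-x$, its two values are

$$C_{\rm one}(\epsilon)=\psi\Big(\ln\frac{\epsilon}{e^\epsilon-1}\Big),\qquad 
C_{\rm full}(\epsilon)=\frac{\psi(\epsilon)\,\psi(-\epsilon)}{\psi(\epsilon)+\psi(-\epsilon)}. \tag{1}$$

Thus a local user is worth at most $C(\epsilon)/\epsilon_0$ opt-in users on every task. Certain high-dimensional mean estimation tasks approach this value.

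The formula rests on two results. The first is that $N$ fully interactive local users who share a secret can communicate $C_{\rm full}N$ nats of it, to first order, and no more. For small $\epsilon$, this is about twice the single-message capacity. The second is a simulation theorem. A purely $\epsilon_0$-private curator holding $\kappa N$ records can reproduce, up to exponentially small error, a run of any local protocol on $N$ inputs resampled from those records. The only condition is $\epsilon_0\kappa>C(\epsilon)$, and this threshold is optimal.

The obvious simulation gives each local user her own record and needs $\epsilon_0\kappa=\epsilon$. Amplification by shuffling [Erlingsson et al., 2019] improves the privacy parameter but yields only approximate DP. [Bun and Steinke, 2016] convert concentrated DP to pure DP for linear queries, at a cost in accuracy and sample size. [Bun et al., 2023] give conversions between stability notions for general tasks, with polynomial overhead. The information inequalities of [Duchi et al., 2018, Duchi and Rogers, 2019] capture the $\epsilon^2$ scaling of local privacy but do not construct a private curator. The value $C_{\rm one}$ is known as the largest mutual information across one local randomizer [Wang et al., 2016]. To our knowledge, $C_{\rm full}$, the simulation threshold, and the formula for $R_{\max}$ are new.

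Section 2 sets up the model. Section 3 proves the capacity and simulation results and derives $R_{\max}$, and Section 4 discusses what remains open. Appendix A collects background facts, and Appendix B analyzes two auxiliary tasks.

## 2 Models and Notation

There are $n$ users, of whom $n_0=\lfloor cn\rfloor$ opt in and $N=n-n_0$ are local. Each holds a point of a finite domain $X$. A *task* specifies a family of distributions $P$ on $X$ and a set of acceptable answers for each $P$. The *failure probability* of a mechanism is the supremum, over this family, of the probability of an unacceptable answer on i.i.d. data from $P$. A sequence of mechanisms *solves* a sequence of tasks if its failure probability tends to zero. Tasks and domains may vary arbitrarily with $n$. All logarithms are natural.

A *hybrid mechanism* produces a public transcript $\tau$, which determines the answer. At each step, the transcript so far determines whether the curator or a particular local user speaks. Public coins count as messages of the curator. Message alphabets and the number of steps are finite, and none of our bounds depends on them or on $|X|$.

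Let $D\in X^{n_0}$ be the opt-in data and $x_1,\dots,x_N$ the local data. Grouping conditional probabilities by speaker, the probability of a transcript or prefix $\tau$ is

$$f_0(D,\tau)\prod_{i=1}^N f_i(x_i,\tau).$$

Privacy means that $f_0(D,\tau)\le e^{\epsilon_0}f_0(D',\tau)$ when $D,D'$ differ in one entry, and that $f_i(x,\tau)\le e^\epsilon f_i(x',\tau)$ for all $x,x'$. We discard impossible transcripts, so all factors are positive.

A mechanism is *single-message* if each local user speaks at most once. This includes non-interactive and sequentially interactive mechanisms. Every statement involving $C$ has two versions: one for single-message mechanisms with $C=C_{\rm one}(\epsilon)$, and one for all mechanisms with $C=C_{\rm full}(\epsilon)$.

We use the benchmarks of [Dubey and Korolova, 2018], allowing each an arbitrary algorithm and a population enlarged by a factor $R$:

1. FullLM$(R)$ is any fully interactive $\epsilon$-DP local protocol with $\lfloor Rn\rfloor$ users.
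2. OnlyTCM$(R)$ is any $\epsilon_0$-DP algorithm on $\lfloor cRn\rfloor$ records.

A *strategy* for user $i$ is a positive function $\pi_i$ on prefixes that equals 1 on the empty prefix, is unchanged when others speak, and satisfies $\sum_y\pi_i(\tau y)=\pi_i(\tau)$ when user $i$ speaks. Following it means sending $y$ with probability $\pi_i(\tau y)/\pi_i(\tau)$. Hence, for any strategies and any $D$,

$$\sum_\tau f_0(D,\tau)\prod_i\pi_i(\tau)=1, \tag{2}$$

where the sum is over complete transcripts. An affine combination of strategies is a strategy whenever it is positive.

We usually suppress the argument $\tau$. For a distribution $Q$ on $X$, put

$$f_i(Q)=\mathbb E_{x\sim Q}f_i(x),\qquad F_Q=\prod_{i=1}^N f_i(Q),\qquad T_{D,Q}=f_0(D)F_Q.$$

Then $T_{D,Q}$ is the law of the transcript when the local inputs are i.i.d. from $Q$. Also put

$$\beta=e^\epsilon-1,\qquad b_i^Q(Q')=\frac{f_i(Q')}{f_i(Q)}-1,\qquad B^Q(Q')=\sum_i b_i^Q(Q'),$$

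identifying a point with its point mass. The function $b_i^Q$ is affine, vanishes at $Q$, and takes values in $[e^{-\epsilon}-1,\beta]\subseteq[-\beta,\beta]$. Since $z-z^2/(1+z)\le\ln(1+z)\le z$,

$$B^Q(Q')-e^\epsilon\sum_i b_i^Q(Q')^2\ \le\ \ln\frac{F_{Q'}}{F_Q}\ \le\ B^Q(Q'). \tag{3}$$

Finally, $\hat S$ denotes the empirical distribution of a tuple $S$.

## 3 Performance of Hybrid Mechanisms

We first find how much information the local users can communicate. We then replace them by a curator with a matching privacy budget.

The interactive protocol below lets users reuse their privacy budget as parts of a secret become public. The power of querying a user repeatedly was studied by [Joseph et al., 2019], and our stopping rule is in the spirit of privacy filters [Rogers et al., 2016]. The analysis is a discrete counterpart of the range calculations for Brownian motion in [Tanré and Vallois, 2006].

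**Lemma 3.1 (Communicating a common secret).** *For every $\gamma>0$ and all large $N$, there are a set $W$ with $\ln|W|\ge(C-\gamma)N$ and an $\epsilon$-DP local protocol on inputs in $W$ with the following property. If all $N$ users hold the same $w$, it outputs $w$ with probability $1-o(1)$, uniformly in $w$. In the single-message case, the protocol is non-interactive.*

*Proof.* In the single-message case, Lemma A.2 provides a randomizer with capacity arbitrarily close to $C_{\rm one}$. Take a channel code for it, and let user $i$ randomize the $i$th symbol of the codeword of her input.

For the interactive case, take $\delta>0$ small enough that $\epsilon'=\epsilon-\ln\frac{1+\delta}{1-\delta}$ is positive. Let $Z_1,Z_2,\dots$ be i.i.d. signs with mean $\delta$, and define

$$\Delta_r=\ln(1+\delta Z_r),\qquad V_r=\Delta_1+\dots+\Delta_r,\qquad J=\mathbb E\Delta_1.$$

Then $\mathbb Ee^{-\Delta_1}=1$, and $J$ is the capacity of the channel that multiplies a sign by $Z_1$. Let $\sigma$ be the first $r$ at which the range (maximum minus minimum) of $V_0,\dots,V_r$ exceeds $\epsilon'$. A long enough run of positive signs forces this, so $\mathbb E\sigma<\infty$. We claim that

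$$J\,\mathbb E\sigma\ge C_{\rm full}(\epsilon'). \tag{4}$$

Put $A_r=V_r-\min_{j\le r}V_j$ and $A'_r=\max_{j\le r}V_j-V_r$. These satisfy $A_{r+1}=(A_r+\Delta_{r+1})_+$ and $A'_{r+1}=(A'_r-\Delta_{r+1})_+$. For every real $x$, we have $\mathbb E\psi(x-\Delta_1)=\psi(x)+J$, and $\psi(x)\ge\psi(0)=0$. Thus $\psi(-A_r)-Jr$ and $\psi(A'_r)-Jr$ are supermartingales. Optional stopping bounds both $\mathbb E\psi(-A_\sigma)$ and $\mathbb E\psi(A'_\sigma)$ by $J\,\mathbb E\sigma$.

At time $\sigma$ the walk is at a new extreme, so $A_\sigma>\epsilon'$ or $A'_\sigma>\epsilon'$. Markov's inequality gives

$$1\le J\,\mathbb E\sigma\left(\frac1{\psi(-\epsilon')}+\frac1{\psi(\epsilon')}\right),$$

which is (4).

*The protocol.* Fix a small $\eta>0$ and put $p_r=\Pr[\sigma\ge r]$. Choose $L$ with $p_L>0$ and $\sum_{r\le L}p_r\ge(1-\eta)\mathbb E\sigma$. For each $r\le L$, choose a code for the above channel with length $N_r=\lfloor(1-\eta)p_rN\rfloor$, maximal error $o(1)$, and message set $W_r$ satisfying $\ln|W_r|\ge(1-\eta)JN_r$. Pad all codewords with $+1$ to length $N$. Let $W=W_1\times\dots\times W_L$.

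Each user has a public walk starting at 0. She is *active* in stage $r$ if the range of her walk so far is at most $\epsilon'$. Stage $r$ proceeds as follows.

1. If fewer than $N_r$ users are active, abort. Otherwise assign the active users the positions $1,2,\dots$ in order.
2. An active user whose input agrees with the decoded parts $\hat w_1,\dots,\hat w_{r-1}$ encodes her own part $w_r$. She sends the symbol at her position, multiplied by a fresh copy of $Z_1$. Every other active user sends a uniform sign.
3. Decode $\hat w_r$ from the first $N_r$ positions. Advance each active user's walk by $\ln(1+\delta y\hat y)$, where $y$ is her message and $\hat y$ is the symbol at her position in the codeword of $\hat w_r$.

*Privacy.* Fix any complete transcript. Suppose user $i$ is active in stages $1,\dots,q$, and denote her public walk by $v_0,v_1,\dots$. For an input $x$, let $r\le q$ be the first stage at which $x$ differs from the decoded part, or let $r=q$ if there is none. Then

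$$f_i(x)=2^{-q}e^{v_{r-1}}(1\pm\delta).$$

The range of $v_0,\dots,v_{q-1}$ is at most $\epsilon'$, so $f_i(x)/f_i(x')\le e^{\epsilon'}\frac{1+\delta}{1-\delta}=e^\epsilon$.

*Accuracy.* Suppose all users hold $w$. Consider the ideal run that uses the same noise but sets $\hat w_r=w_r$ in every stage. Its walks are independent stopped copies of $V$. The number of active users in stage $r$ is therefore binomial with mean $p_rN$, and is at least $N_r$ with probability $1-o(1)$. The positions depend only on earlier noise, so the decoder returns $w_r$ with probability $1-o(1)$. The real and ideal runs agree until the first error, and $L$ is fixed. Hence the real run succeeds with probability $1-o(1)$.

By (4), $\ln|W|\ge(1-\eta)^3C_{\rm full}(\epsilon')N-O(1)$. Taking $\delta$ and $\eta$ small completes the proof. $\square$

The simulation needs a strong form of the converse. We show that the transcript's likelihood is usually dominated by strategies that use no data.

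**Lemma 3.2 (Data-independent dominating strategies).** *Every hybrid mechanism admits strategies $\pi_i^-,\pi_i^+$ with the following property. Fix $\gamma>0$, a set $I$ of local users, a distribution $\mu$, and opt-in data $D$. Let each $i\in I$ follow $f_i(\mu)$, and let the other local users follow arbitrary strategies. With probability at least $1-2e^{-aN}$,*

$$\prod_{i\in I}f_i(\mu)\le e^{C|I|+\gamma N}\Big(\prod_{i\in I}\pi_i^-+\prod_{i\in I}\pi_i^+\Big),$$

*where $a>0$ depends only on $\epsilon$ and $\gamma$.*

*Proof.* In the single-message case, let both strategies sample from the capacity-achieving output distribution of the randomizer currently in use. By Lemma A.2 and convexity, the message of $i\in I$ contributes at most $C_{\rm one}$ to $\sum_{i\in I}\ln(f_i(\mu)/\pi_i^+)$ in conditional expectation. The contribution lies in $[-\epsilon,\epsilon]$. Azuma's inequality proves the claim with $a=\gamma^2/(2\epsilon^2)$.

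In the general case, let $g_i^-=\min_xf_i(x)$ and $g_i^+=\max_xf_i(x)$. When user $i$ speaks after $\tau$, define

$$\rho^\pm=\frac{\sum_y g_i^\pm(\tau y)}{g_i^\pm(\tau)},\qquad 
\frac{\pi_i^\pm(\tau y)}{\pi_i^\pm(\tau)}=\frac{g_i^\pm(\tau y)}{\rho^\pm g_i^\pm(\tau)}.$$

These are strategies, and $\rho^-\le1\le\rho^+$. Put $u_i^\pm=g_i^\pm/f_i(\mu)$, so that $u_i^-\le1\le u_i^+\le e^\epsilon u_i^-$. Choose $s>0$ with $s\beta\le1/2$ and $s\beta^2\le\gamma/2$, and set

$$Y_i^\pm=\Big(\frac{g_i^\pm}{\pi_i^\pm}\Big)^s(1+s-su_i^\pm).$$

This quantity is positive and starts at 1.

When $i\in I$ speaks, $g_i^\pm/\pi_i^\pm$ is multiplied by $\rho^\pm$, and the new value of $u_i^\pm$ has conditional mean $\rho^\pm u_i^\pm$. The function $\rho\mapsto\rho^s(1+s-s\rho u)$ has derivative

$$s(1+s)\rho^{s-1}(1-\rho u).$$

It is nondecreasing on $(0,1]$ when $u\le1$, and nonincreasing on $[1,\infty)$ when $u\ge1$. For either sign, its value at $\rho^\pm$ is therefore at most its value at 1, so $Y_i^\pm$ is a supermartingale. Only one user speaks at each step, so $\prod_{i\in I}Y_i^\pm$ is a supermartingale too. Except with probability $2e^{-s\gamma N/2}$, both products end at most $e^{s\gamma N/2}$.

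Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have

$$\frac1s\ln Y_i^\pm\ge\ln\frac{f_i(\mu)}{\pi_i^\pm}-\psi(\ln u_i^\pm)-s\beta^2.$$

Outside the exceptional event, both signs thus satisfy

$$\sum_{i\in I}\ln\frac{f_i(\mu)}{\pi_i^\pm}\le\sum_{i\in I}\psi(\ln u_i^\pm)+\gamma N. \tag{5}$$

Let $\theta=\psi(\epsilon)/(\psi(\epsilon)+\psi(-\epsilon))$. The function $\theta\psi(-x)+(1-\theta)\psi(y)$ is convex on the triangle $x,y\ge0$, $x+y\le\epsilon$. Its values at the vertices are $0$, $C_{\rm full}$, and $C_{\rm full}$. Each point $(-\ln u_i^-,\ln u_i^+)$ lies in this triangle. Averaging the two inequalities (5) with weights $\theta$ and $1-\theta$ shows that one of their left sides is at most $C_{\rm full}|I|+\gamma N$. $\square$

Take $I$ to be all users and $\mu$ a point mass. By (2), a local protocol recovers a uniformly random common secret from $W$ with probability at most $2e^{-aN}+2e^{(C+\gamma)N}/|W|$. The rate in Lemma 3.1 is therefore optimal.

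Next we show that if only a fraction $\lambda$ of the input distribution is unknown, only a fraction $\lambda$ of the capacity is available.

**Lemma 3.3 (Partly known distributions).** *For a distribution $\nu$ and $\lambda\in[0,1]$, define*

$$G_{\nu,\lambda}=\sum_{\pm}\prod_i\big((1-\lambda)f_i(\nu)+\lambda\pi_i^\pm\big).$$

*Then $\sum_\tau f_0(D)G_{\nu,\lambda}=2$. For every $\gamma>0$ there is $a(\gamma)>0$, depending only on $\epsilon$ and $\gamma$, such that for all $D$ and all mixtures $Q=(1-\lambda)\nu+\lambda\mu$,*

$$T_{D,Q}\big[F_Q>2e^{(\lambda C+\gamma)N}G_{\nu,\lambda}\big]\le6e^{-a(\gamma)N}.$$

*Proof.* The first claim follows from (2). Let $I$ contain each user independently with probability $\lambda$. Expanding the products gives $F_Q=\mathbb E_IF_I$ and $G_{\nu,\lambda}=\mathbb E_IG_I$, where

$$F_I=\prod_{i\in I}f_i(\mu)\prod_{i\notin I}f_i(\nu),\qquad 
G_I=\Big(\sum_\pm\prod_{i\in I}\pi_i^\pm\Big)\prod_{i\notin I}f_i(\nu).$$

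Put $\Lambda=e^{(\lambda C+\gamma)N}$. The sum $\sum_\tau f_0(D)(F_I-\Lambda G_I)_+$ is always at most 1. If $|I|\le(\lambda+\gamma/(2C))N$, Lemma 3.2 with $\gamma/2$ bounds it by $2e^{-aN}$. By Hoeffding's inequality, larger sets $I$ have probability at most $e^{-\gamma^2N/(2C^2)}$. Convexity now gives

$$\sum_\tau f_0(D)(F_Q-\Lambda G_{\nu,\lambda})_+\le3e^{-a(\gamma)N}$$

for a suitable $a(\gamma)>0$. On the event in the statement, $F_Q\le2(F_Q-\Lambda G_{\nu,\lambda})$. $\square$

We can now build the curator. We discard atypical transcripts and take an upper Lipschitz envelope of the remaining log-likelihood. Lipschitz extension of private algorithms appears in [Borgs et al., 2018], where normalization costs a factor of two in privacy. Here the work is to show that the envelope already has total mass almost exactly one on every database.

**Theorem 3.4 (Purely private simulation).** *Fix $\epsilon,\epsilon_0,\kappa>0$ with $\epsilon_0\kappa>C$. Consider any hybrid mechanism with $N$ local users and any number $n_0\ge0$ of opt-in users, and let $k=\lceil\kappa N\rceil$. For all large $N$, there is an $\epsilon_0$-DP algorithm $M$ on $n_0+k$ records such that*

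$$\mathrm{TV}\big(M(D,S),\,T_{D,\hat S}\big)\le e^{-\Omega(N)}\qquad\text{for all }D\in X^{n_0},\ S\in X^k.$$

*The implied constant and the required size of $N$ depend only on $\epsilon,\epsilon_0,\kappa$.*

*Proof.* Choose constants in the following order:

$$t_0=\min\Big\{\beta,\frac{\epsilon_0\kappa}4\Big\},\qquad 
\lambda_0=\min\Big\{\frac12,\frac{t_0}{4e^\epsilon\beta^2},\frac{t_0^2}{16\beta^3}\Big\},\qquad 
\gamma=\frac{\lambda_0(\epsilon_0\kappa-C)}3,$$

$$\zeta=\min\Big\{\gamma,\frac{a(\gamma)}2\Big\},\qquad t=\frac{\min\{t_0,\zeta\}}2,\qquad 
\ell=\Big\lceil\frac{2e^\epsilon\beta^2}\zeta\Big\rceil.$$

*Typical transcripts.* A *sketch* of $S$ is a triple $(\nu,\mu,\lambda)$ in which $\nu$ and $\mu$ are empirical distributions of $\ell$-tuples of entries of $S$, with repetition allowed, and $\lambda\in\{1/k,2/k,\dots,1\}$. Its mixture is $Q=(1-\lambda)\nu+\lambda\mu$. There are at most $k^{2\ell+1}$ sketches. Call $\tau$ *typical for $S$* if both of the following hold.

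- **(T1)** Every entry $x$ of $S$ satisfies $|B^{\hat S}(x)|\le tN$.
- **(T2)** Every sketch with $F_{\hat S}\le e^{\zeta N}F_Q$ satisfies $F_Q\le2e^{(\lambda C+\gamma)N}G_{\nu,\lambda}$.

This definition does not involve $D$. On transcripts where a given sketch violates (T2), we have $T_{D,\hat S}\le e^{\zeta N}T_{D,Q}$. Lemmas A.1 and 3.3 therefore give

$$T_{D,\hat S}[\tau\text{ is not typical for }S]\le2ke^{-t^2N/(4\beta^2)}+6k^{2\ell+1}e^{(\zeta-a(\gamma))N}=e^{-\Omega(N)}. \tag{6}$$

*The envelope.* With $d$ denoting Hamming distance, define

$$H_{S'}(\tau)=\max_{S\in X^k}e^{-\epsilon_0d(S,S')}F_{\hat S}(\tau)\,\mathbf 1[\tau\text{ is typical for }S],\qquad 
Z(D,S')=\sum_\tau f_0(D,\tau)H_{S'}(\tau).$$

Changing one entry of $S'$ changes $H_{S'}(\tau)$ by a factor of at most $e^{\epsilon_0}$. Taking $S=S'$ in the maximum and using (6) gives $Z\ge1-e^{-\Omega(N)}$.

For the upper bound, fix $S'$. Consider any $S$ with $d(S,S')=\lambda k$ and any $\tau$ typical for $S$. Write

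$$\hat S=(1-\lambda)\nu_0+\lambda\mu_0,\qquad \hat S'=(1-\lambda)\nu_0+\lambda\mu_0',$$

where $\nu_0$ is the empirical distribution on the positions where the tuples agree, and $\mu_0,\mu_0'$ are their empirical distributions on the other positions. If $\lambda=1$, take $\nu_0=\hat S$. If $\lambda=0$, take $\mu_0=\mu_0'=\hat S$.

*Distant databases: $\lambda>\lambda_0$.* We use Maurey's sampling argument [Pisier, 1981]. Draw $\ell$ independent points from each of $\nu_0$ and $\mu_0$ to obtain a sketch $(\nu,\mu,\lambda)$. Its mixture $Q$ has expectation $\hat S$, so each $b_i^{\hat S}(Q)$ has mean zero and variance at most $\beta^2/\ell$. Some draw therefore satisfies $\sum_i b_i^{\hat S}(Q)^2\le\beta^2N/\ell$.

For that draw, (3) and (T1) give $F_{\hat S}\le e^{\zeta N}F_Q$. By (T2),

$$e^{-\epsilon_0\lambda k}F_{\hat S}\le2e^{(-\lambda(\epsilon_0\kappa-C)+\gamma+\zeta)N}G_{\nu,\lambda}\le2e^{-\gamma N}G_{\nu,\lambda}.$$

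If $\lambda<1$, the points defining $\nu$ are entries of $S'$. If $\lambda=1$, the function $G_{\nu,\lambda}$ does not depend on $\nu$. So, as $S$ and $\tau$ vary, at most $k^{\ell+1}$ different functions $G_{\nu,\lambda}$ occur. Each has mass 2 against $f_0(D)$. The maximum over all distant $S$ thus contributes at most $4k^{\ell+1}e^{-\gamma N}$ to $Z$.

*Nearby databases: $\lambda\le\lambda_0$.* Since $b_i^{\hat S}(\hat S)=0$,

$$b_i^{\hat S}(\nu_0)=-\frac{\lambda}{1-\lambda}\,b_i^{\hat S}(\mu_0).$$

As $\lambda\le1/2$, (3) and (T1) give

$$F_{\hat S}\le F_{\nu_0}\exp\big(2\lambda tN+4e^\epsilon\lambda^2\beta^2N\big)\le F_{\nu_0}e^{2\lambda t_0N}.$$

Let $U(\tau)=\frac1N\max_{x\in S'}|B^{\hat S'}(x)|$, which is at most $\beta$. The same identity for $S'$, with the upper bound in (3), gives $F_{\nu_0}\le F_{\hat S'}e^{2\lambda UN}$. Since $\epsilon_0k\ge4t_0N$,

$$e^{-\epsilon_0\lambda k}F_{\hat S}\le F_{\hat S'}e^{2\lambda(U-t_0)N}\le F_{\hat S'}\big(1+e^{2\lambda_0\beta N}\mathbf 1[U>t_0]\big).$$

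The right side does not depend on $S$. By Lemma A.1, the maximum over all nearby $S$ contributes at most

$$1+2k\exp\Big(2\lambda_0\beta N-\frac{t_0^2N}{4\beta^2}\Big)\le1+2ke^{-t_0^2N/(8\beta^2)}.$$

*Normalization.* We have shown that $|Z(D,S')-1|\le\alpha^2$ for all $D,S'$, with a common $\alpha=e^{-\Omega(N)}$. Let $M(D,S')$ output $\tau$ with probability

$$(1-\alpha)f_0(D,\tau)H_{S'}(\tau),$$

and output $\bot$ with the remaining probability, which lies in $[\alpha-\alpha^2,\alpha+\alpha^2]$.

Changing one record affects either $f_0$ or $H$, by a factor of at most $e^{\epsilon_0}$. It changes the probability of $\bot$ by a factor of at most $(1+\alpha)/(1-\alpha)$, which is below $e^{\epsilon_0}$ for large $N$. Hence $M$ is $\epsilon_0$-DP. Finally, $M$ gives each transcript typical for $S'$ at least $1-\alpha$ times its probability under $T_{D,\hat S'}$. The distance bound follows from (6). $\square$

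Theorem 3.4 reuses records, so an adaptive protocol might overfit them. The next lemma rules this out by a stability argument of the kind used in adaptive data analysis [Dwork et al., 2015, Blanc, 2023].

**Lemma 3.5 (Cost of resampling).** *Let $k\ge\max\{2,4\beta\}$ and $v=\beta^2N/k$. For every hybrid mechanism, every $D$, and every $P$,*

$$\mathbb E_{S\sim P^k}\,\mathrm{KL}(T_{D,\hat S}\,\|\,T_{D,P})\le K:=e^\epsilon(v+8v^2).$$

*Proof.* Draw $S=(x_1,\dots,x_k)\sim P^k$ and then $\tau\sim T_{D,\hat S}$. Put $\xi_i=b_i^P(\hat S)$. By (2), $\mathbb E[1/(1+\xi_i)]=1$. The expected divergence is therefore

$$\sum_i\mathbb E\Big[\ln(1+\xi_i)-\frac{\xi_i}{1+\xi_i}\Big]\le e^\epsilon\,\mathbb E\sum_i\xi_i^2.$$

Let $h(x,y)=\sum_i b_i^P(x)b_i^P(y)$. Then $|h|\le\beta^2N$ and $\sum_i\xi_i^2=k^{-2}\sum_{j,j'}h(x_j,x_{j'})$. The diagonal terms contribute at most $v$. By symmetry, it suffices to prove $\mathbb Eh(x_1,x_2)\le8v^2$.

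Condition on $x_3,\dots,x_k$. Let $Q$ be obtained from $\hat S$ by replacing the point masses at $x_1$ and $x_2$ by copies of $P$, and put

$$z_i=b_i^Q(\hat S)=\frac{f_i(x_1)+f_i(x_2)-2f_i(P)}{kf_i(Q)},\qquad |z_i|\le\frac{2\beta}k\le\frac12.$$

Changing measure gives

$$\mathbb Eh(x_1,x_2)=\mathbb E_{x_1,x_2\sim P}\ \mathbb E_{\tau\sim T_{D,Q}}\Big[h(x_1,x_2)\prod_i(1+z_i)\Big],$$

where now $\tau,x_1,x_2$ are independent. For fixed $\tau$, the function $h$ has mean zero in each argument, while $1+\sum_iz_i$ is a function of $x_1$ plus a function of $x_2$. We may therefore replace the product by

$$\Gamma=\prod_i(1+z_i)-1-\sum_iz_i.$$

For fixed $x_1,x_2$, equation (2) gives $\mathbb E_\tau\Gamma=0$. Also,

$$\prod_i(1+z_i)\ge\exp\Big(\sum_i(z_i-z_i^2)\Big)\ge1+\sum_iz_i-\sum_iz_i^2,$$

so $\Gamma\ge-4\beta^2N/k^2$. Hence $\mathbb E_\tau|\Gamma|\le8\beta^2N/k^2$. Multiplying by the bound on $|h|$ gives $8v^2$. $\square$

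**Theorem 3.6 (Hybrid vs. benchmarks, for all tasks).** *Fix $c\in(0,1)$ and $\epsilon,\epsilon_0>0$, and let*

$$R_{\max}=1+\frac{1-c}{c}\cdot\frac{C}{\epsilon_0}.$$

*(a) If $R>R_{\max}$, every sequence of tasks solved by hybrid mechanisms is solved by OnlyTCM$(R)$.*

*(b) If $0<R<R_{\max}$, there is a sequence of tasks solved by hybrid mechanisms on which OnlyTCM$(R)$ has failure probability tending to 1. So does FullLM$(R')$, for every constant $R'$.*

*Proof.* For (a), choose $\kappa>C/\epsilon_0$ with $c+(1-c)\kappa<cR$. For large $n$, the benchmark has at least $n_0+k$ records. It runs the algorithm of Theorem 3.4 and reads the answer from the transcript.

Suppose the hybrid mechanism has failure probability at most $p\in(0,1)$. By Lemma 3.5 and convexity, the resampled transcript has divergence at most $K$ from the real transcript after averaging over $D$ and $S$. By (8) in Appendix A, the benchmark's failure probability is at most

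$$\min\Big\{\frac{K+\ln2}{\ln(1/p)},\ p+\sqrt{K/2}\Big\}+e^{-\Omega(n)}. \tag{7}$$

Since $v\le\beta^2/\kappa$, the quantity $K$ is bounded. Thus (7) tends to zero when $p$ does.

For (b), choose $\rho$ with $c\epsilon_0R<\rho<c\epsilon_0+(1-c)C$. A record is a pair $(w,z)$, where $w=(w_0,w_1)\in W=W_0\times W_1$ and $z\in\{\pm1\}^m$ with $m=n^2$. Under $P_{w,j}$, the first component is always $w$, and $z$ is uniform conditioned on $z_j=1$. The task is to output $(w,j)$.

The curator uses a small constant fraction of its users to find $j$ (Lemma B.2) and the others to find $w_0$ (Lemma B.1). The two groups are disjoint, so the curator is $\epsilon_0$-DP. The local users communicate $w_1$ (Lemma 3.1). If the reserved fraction and the slack in these lemmas are small enough, this solves the task with $\ln|W|\ge\rho n$.

Lemma B.2 shows that $O(n)$ local users find a uniformly random $j$ with probability $o(1)$. For OnlyTCM$(R)$ we use a packing argument [Hardt and Talwar, 2010]. By group privacy, the probability of any output is at most $e^{\epsilon_0cRn}$ times its probability on one fixed database. Averaged over $w$, the success probability is therefore at most $e^{\epsilon_0cRn}/|W|=o(1)$. $\square$

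The task in (b) is a mean estimation problem. Encode the elements of $W$ as distinct sign vectors. Then $P_{w,j}$ has mean $(w,e_j)$, and identifying $(w,j)$ is equivalent to estimating this mean with $\ell_\infty$ error below $1/2$.

The same proof with no opt-in users compares the two traditional models directly.

**Corollary (Optimal pure amplification).** *If $\epsilon_0\kappa>C(\epsilon)$, every sequence of tasks solved by $N$ users with local $\epsilon$-DP is solved by an $\epsilon_0$-DP curator with $\lceil\kappa N\rceil$ records. If $\epsilon_0\kappa<C(\epsilon)$, this fails for the common secret task of Lemma 3.1.*

For small $\epsilon$, a curator can thus keep the same number of users and provide pure DP with parameter about $\epsilon^2/4$. It can instead keep the same $\epsilon$ and use about an $\epsilon/4$ fraction of the users. For single-message protocols, both quantities are halved. Table 1 gives the exact exchange rates, rounded.

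| $\epsilon=\epsilon_0$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $C_{\rm one}/\epsilon$ | 0.0125 | 0.062 | 0.123 | 0.237 | 0.417 |
| $C_{\rm full}/\epsilon$ | 0.0250 | 0.124 | 0.243 | 0.451 | 0.711 |

*Table 1: The largest value of one local user, measured in opt-in users.*

The gain is at most 2 on every task exactly when $c\ge c_{\rm critical}:=C/(\epsilon_0+C)$. [Dubey and Korolova, 2018] illustrate their estimator at $c=0.01$ and $\epsilon=\epsilon_0=0.1$. At these parameters, $R_{\max}\approx2.24$ for single-message mechanisms and $R_{\max}\approx3.47$ with full interaction. Their factor compares mean squared errors, whereas ours compares population sizes at vanishing failure probability.

## 4 Conclusions and Future Directions

Under pure DP, with fixed parameters and vanishing failure probability, the largest gain available from the hybrid model is determined by the capacity of a local user. Among single-message mechanisms, non-interactive ones already approach this gain. Letting opt-in data guide the randomizers can help on particular tasks, but it does not raise the supremum. Returning to the same local users does raise it.

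Three questions remain. First, the simulator maximizes over all databases, and we do not know whether the same threshold can be reached efficiently. Second, at a fixed failure probability, (7) loses an additive $O(\sqrt\epsilon)$ when $\epsilon=\epsilon_0$ is small, so our argument does not give exact constants for criteria such as mean squared error. Third, the packing argument relies on pure DP, so the formula need not hold for an approximately private curator.

## A Preliminaries

We use two standard facts about finite memoryless channels [Gallager, 1968]. At every rate below capacity, there are codes whose maximal error tends to zero with the block length. If $q$ is the output distribution of a capacity-achieving input distribution, then every row of the channel has KL divergence from $q$ at most the capacity.

Suppose $\mathrm{KL}(T'\|T)\le K$ and an event $E$ satisfies $T[E]\le p$, where $p\in(0,1)$. Data processing for the indicator of $E$, and Pinsker's inequality, give respectively

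$$T'[E]\le\frac{K+\ln2}{\ln(1/p)},\qquad T'[E]\le p+\sqrt{K/2}. \tag{8}$$

**Lemma A.1 (Concentration under full interaction).** *For every $D,Q,x$ and $0<t\le\beta$,*

$$T_{D,Q}\big[|B^Q(x)|>tN\big]\le2e^{-t^2N/(4\beta^2)}.$$

*Proof.* If $|s|\beta\le1/2$, then $f_i(Q)(1+sb_i^Q(x))=(1-s)f_i(Q)+sf_i(x)$ is a strategy. By (2), $\mathbb E\prod_i(1+sb_i^Q(x))=1$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, it follows that $\mathbb Ee^{sB^Q(x)}\le e^{s^2\beta^2N}$. Apply Markov's inequality with $s=\pm t/(2\beta^2)$. $\square$

**Lemma A.2 (Capacity of one randomizer; cf. [Wang et al., 2016]).** *The supremum of the capacities of finite $\epsilon$-DP local randomizers is $C_{\rm one}(\epsilon)$.*

*Proof.* Put $u=\epsilon e^\epsilon/(e^\epsilon-1)\in(1,e^\epsilon)$, so that $C_{\rm one}=u-1-\ln u$. Fix an input distribution and an output. The posterior-to-prior ratio $g$ has prior mean 1 and takes values in $[a,ae^\epsilon]$ for some $a>0$. Bounding a convex function by its chord gives $g\ln(g/a)\le u(g-a)$. Therefore

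$$\mathbb E[g\ln g]\le\ln a+u(1-a)\le u-1-\ln u.$$

Averaging over the output bounds the mutual information.

Conversely, take a uniform input in $[m]$. Output a subset of size $pm$, giving weight $e^\epsilon$ to subsets that contain the input and weight 1 to the others. With $y=1+p(e^\epsilon-1)$, the mutual information is $u(1-1/y)-\ln y$. Choose rational $p\in(0,1)$ so that $y$ approaches $u$. $\square$

## B Sample Complexity Results

Both algorithms below are versions of the exponential mechanism [McSherry and Talwar, 2007].

**Lemma B.1 (A common secret in the TCM).** *Fix $\rho<\epsilon_0$. For all large $r$, there are a set $W_0$ with $\ln|W_0|\ge\rho r$ and an $\epsilon_0$-DP algorithm on $W_0^r$ that outputs $w$ on input $(w,\dots,w)$ with probability $1-o(1)$.*

*Proof.* Choose $\epsilon'\in(0,\epsilon_0)$ and $\eta\in(0,1/4)$ with $\epsilon'(1-3\eta)\ge\rho$. Let $|W_0|=\lceil e^{\epsilon'(1-3\eta)r}\rceil$. If $w$ occurs $r_w$ times in the database, give it weight $\exp(\epsilon'\max\{r_w,2\eta r\})$, and sample proportionally to weight. On a constant database, the correct answer has weight $e^{\epsilon'r}$ and the others have total weight at most $e^{\epsilon'(1-\eta)r}$. This proves accuracy.

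Consider two neighboring databases. If some $w$ occurs at least $(1-2\eta)r$ times in both, only its weight can change. Every output probability then changes by a factor of at most $e^{\epsilon'}$.

Otherwise, every weight in both databases is at most $e^{\epsilon'((1-2\eta)r+1)}$. At most two weights change, and the total weight is at least $e^{\epsilon'(1-\eta)r}$. The total therefore changes by a factor $1+o(1)$, and each probability by at most $e^{\epsilon'}(1+o(1))\le e^{\epsilon_0}$. $\square$

Stronger lower bounds of the following type appear in [Duchi and Rogers, 2019]. We prove the version that we need.

**Lemma B.2 (Finding a fixed coordinate).** *Let $P_j$ be uniform on $\{z\in\{\pm1\}^m:z_j=1\}$. An $\epsilon_0$-DP curator with $r$ samples finds $j$ with failure probability at most $m(e^{-r/8}+e^{-\epsilon_0r/8})$. A fully interactive $\epsilon$-DP local protocol with $N$ users finds a uniformly random $j$ with probability at most*

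$$\frac1m+\sqrt{\frac{e^\epsilon\beta^2N}{2m}}.$$

*Proof.* The curator scores each coordinate by its number of $+1$ entries and samples with weight $e^{\epsilon_0\cdot\mathrm{score}/2}$. The correct coordinate scores $r$. Each other coordinate scores more than $3r/4$ with probability at most $e^{-r/8}$, which gives the first bound.

For the second, let $P_0$ be uniform on the cube, and let $T_j$ be the transcript law under $P_j$. For each transcript, $b_i^{P_0}(P_j)=\mathbb E_{z\sim P_0}[z_jb_i^{P_0}(z)]$. Bessel's inequality gives $\sum_jb_i^{P_0}(P_j)^2\le\beta^2$. By (2), $B^{P_0}(P_j)$ has mean zero under $T_0$. Hence (3) yields

$$\frac1m\sum_{j=1}^m\mathrm{KL}(T_0\|T_j)\le\frac{e^\epsilon\beta^2N}m.$$

Under $T_0$, the probability of answering $j$ averages to at most $1/m$. Pinsker's and Jensen's inequalities complete the proof. $\square$
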